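\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Simple Proofs of Tight Bounds for Succinct Boolean\\ Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Kamma and Larsen [STOC'18] studied data structures that keep an
$n\times n$ Boolean matrix $M$ in read-only memory, together with $r$ redundant
bits, and compute $Mv$ by probing $t$ entries of $M$. Their main theorem states
that $tr=\Omega(n^3)$ for $n\le r\le n^2/4$, and that $t=\Omega(n^2)$ for $r<n$.
We give a short, self-contained proof. It plants random bits at random positions
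of a zero matrix, observes that the query algorithm rarely probes a planted zero,
and ends with one entropy inequality. The same argument covers every $r\le n^2/2$
and allows each output bit to be wrong with probability $1/3$.

We also give short proofs of their upper bound and of their trade-off over $\F_2$,
both in a stronger form. A deterministic data structure matches the Boolean lower
bound up to a constant factor, so for $r\le n^2/2$ the optimal number of entries
probed is $\Theta(n^3/\max\{r,n\})$. For deterministic vector-matrix-vector
queries over $\F_2$ we prove $t=\Omega(n^3/\max\{r,n\})$ in the same range, which
gains a factor of $\lg n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In the Boolean matrix-vector problem, a matrix $M\in\{0,1\}^{n\times n}$ is
preprocessed so as to answer queries $v\in\{0,1\}^n$ with the vector $Mv$, where
$(Mv)_i=\bigvee_j (M_{ij}\wedge v_j)$. The online matrix-vector conjecture of
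Henzinger \emph{et al.}~\cite{HKNS15}, a source of many conditional lower bounds,
implies that queries take time $n^{2-o(1)}$ after polynomial preprocessing. The
picture changes in the cell probe model~\cite{Yao81}, where only memory accesses
are counted. There, Larsen and Williams~\cite{LW17} answered queries with
$O(n^{7/4}/\sqrt w)$ probes to cells of $w$ bits.

\paragraph{Systematic Data Structures.}
The data structure of~\cite{LW17} is \emph{systematic}: it leaves $M$ untouched
and adds a string $R(M)$ of $r$ bits, called the \emph{redundancy}
(see~\cite{GM07}). Chakraborty, Kamma and Larsen~\cite{CKL18} nearly determined
the power of such data structures. Their main result is the lower bound
$tr=\Omega(n^3)$ for $n\le r\le n^2/4$, together with $t=\Omega(n^2)$ for $r<n$.
Here $t$ counts probes to entries of $M$, reading $R(M)$ is free, and a query may
fail with probability $1/n$. They also gave a randomized data structure with
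$O(n^{3/2}(\sqrt w+\lg n/\sqrt w))$ redundant bits and $O(n^{3/2}\sqrt w\lg n)$
cell probes, and a trade-off $tr=\Omega(n^3/\lg n)$ for computing
$u^\intercal Mv$ over $\F_2$.

Their Boolean lower bound is an encoding argument, inspired by Bringmann and
Larsen~\cite{BL13}. It hides a single $1$ in each of $r$ blocks of the matrix and
records when, in the sequence of probes, a $1$ is found. The length of this record
is then balanced against the information in the discovered ones and the entropy
left in the other blocks. Two families of queries are used, depending on the size
of $r$, and a further argument deals with randomization.

\paragraph{Direct Products and Help Bits.}
Answering a fixed batch of queries with the aid of $R(M)$ is a decision tree
problem with help bits, a setting studied by Nisan, Rudich and Saks~\cite{NRS94}.
Garg \emph{et al.}~\cite{GHLPY26} recently developed a general min-entropy method
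for it. The work closest to our lower bound proof, apart from~\cite{CKL18}, is the
strong direct product theorem for OR of Klauck, \v{S}palek and de
Wolf~\cite[Section~3]{KSW07}. One can deduce the Boolean trade-off from that
theorem by guessing $R(M)$, but this moves the work into its proof, which reduces
adaptive algorithms to non-adaptive ones by symmetry and a Chernoff bound, and
analyzes the latter by induction. We use their hard distribution, and none of the
theorems just mentioned.

\subsection{Our Results}
Our main contribution is a simpler proof of the Boolean lower bound,
Theorem~\ref{thm:LB} below. Theorems~\ref{thm:UB}, \ref{thm:LB} and~\ref{thm:F2}
each imply the theorem with the same number in~\cite{CKL18}, and their proofs are
independent. We begin with the upper bound.

\begin{theorem}
\label{thm:UB}
For every $0\le r\le n^2$ there is a deterministic systematic data structure with
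redundancy $r$ that computes $Mv$ over the Boolean semiring by reading $R(M)$ and
at most $8n^3/\max\{r,n\}$ entries of $M$. For every word size $w$, there is also
one with redundancy $O(n^{3/2}\sqrt w)$ that probes $O(n+n^{3/2}/\sqrt w)$ cells
of $R(M)$ and $M$ in total.
\end{theorem}

As in~\cite{LW17,CKL18}, the preprocessing greedily collects short descriptions of
large sets of entries. What changes is that we describe the zeros met by a plain
left-to-right scan. This removes the random sampling and the list of exceptional
ones used in~\cite{CKL18}. The first bound of Theorem~\ref{thm:UB} is optimal up
to a constant factor for $r\le n^2/2$, even for randomized queries:

\begin{theorem}
\label{thm:LB}
Let $0\le r\le n^2/2$. Suppose that a systematic data structure with redundancy
$r$ answers Boolean matrix-vector queries by reading $R(M)$ and at most $t$
entries of $M$. Suppose also that for all $M$, $v$ and $i$, the $i$-th output bit
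equals $(Mv)_i$ with probability at least $2/3$. Then
$t=\Omega(n^3/\max\{r,n\})$.
\end{theorem}

The proof starts from the textbook reason that OR is hard: an algorithm running on
zeros is unlikely to probe a position chosen at random. We choose a random position
in \emph{every} block, write a random bit there, and reveal all the positions to
the decoder. The decoder can then answer the probes itself, by assuming that each
of these positions holds a $1$. It needs to be told only of the planted zeros that
get probed, and these are few. Discovered ones cost nothing to encode, so the
balancing step of~\cite{CKL18} disappears. Errors add a single term to the final
inequality, which also avoids the factor $\lg n$ that~\cite{CKL18} lose for
constant error probability.

Our last result concerns queries over $\F_2$ with a one-bit answer.

\begin{theorem}
\label{thm:F2}
Let $0\le r\le n^2/2$. Suppose that a deterministic systematic data structure with
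redundancy $r$ computes $u^\intercal Mv$, for all $M\in\F_2^{n\times n}$ and
$u,v\in\F_2^n$, by reading $R(M)$ and at most $t$ entries of $M$. Then
$t=\Omega(n^3/\max\{r,n\})$.
\end{theorem}

Natarajan Ramamoorthy and Rashtchian~\cite{NR20} proved this bound for data
structures whose redundant bits and answers are linear functions. We take the
division into strips of rows from~\cite{CKL18}. From~\cite{NR20}, who build
on~\cite{APY09}, we take the idea of repeating one query pattern in every strip.
We combine these with the standard rectangle bound for inner product~\cite{KN97}.
We do not revisit two side results of~\cite{CKL18}, namely the sketched extension
of their $\F_2$ bound to algorithms that err, and their bound for Boolean
$u^\intercal Mv$ queries.

\section{Preliminaries}
\label{sec:prelims}
\paragraph{Notation and Model.}
We write $[n]=\{1,\ldots,n\}$ and $\lg=\log_2$, and assume $n\ge4$. A systematic
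data structure with redundancy $r$ consists of an arbitrary map
$M\mapsto R(M)\in\{0,1\}^r$ and a query algorithm. The algorithm receives the
query and $R(M)$, and probes entries of $M$ adaptively. Probabilities in
Theorem~\ref{thm:LB} are over its coins. Strings of variable length at most $r$
can be encoded in exactly $r+1$ bits, so our lower bounds also cover that
convention throughout the range $r\le n^2/4$ of~\cite{CKL18}.

\paragraph{Information Theory.}
We write $H$ for Shannon entropy and use only its elementary
properties~\cite{CT06}. The binary entropy function
$h(\alpha)=-\alpha\lg\alpha-(1-\alpha)\lg(1-\alpha)$ is concave, is increasing on
$[0,1/2]$, and has $h(1/32)<0.21$.

\begin{proposition}
\label{prop:sparse}
If a random string $W\in\{0,1\}^N$ has at most $N/32$ ones in expectation, then
$H(W)<0.21N$. In particular, an $N$-element set has fewer than $2^{0.21N}$ subsets
of size at most $N/32$.
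\end{proposition}
\begin{proof}
By subadditivity and concavity, $H(W)\le\sum_j h(\Pr[W_j=1])\le Nh(1/32)$. For the
second statement, let $W$ indicate a uniformly random subset of size at most
$N/32$.
\end{proof}

\section{Upper Bound for Boolean Matrix-Vector Queries}
\label{sec:UB}
This section proves Theorem~\ref{thm:UB}. Fix an integer $g\ge1$. We construct a
data structure with at most $3n^2/g$ redundant bits that probes fewer than $2gn$
entries of $M$.

Let $Z$ be a set of positions at which $M$ is zero. For a query $v$ and a row $i$,
let $L_i$ list, from left to right, the positions $(i,j)\notin Z$ with $v_j=1$. To
\emph{scan} row $i$, probe $L_i$ in order until a $1$ appears or the list ends. A
$1$ appears exactly when $(Mv)_i=1$. Let $z_i$ be the number of zeros read, and put
$a_i=\lfloor z_i/g\rfloor$ and $a=\sum_i a_i$. Call $v$ \emph{expensive for $Z$}
if $a\ge n$.

\paragraph{Preprocessing.}
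Algorithm~\ref{alg:pre} records expensive queries until none is left.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE $Z\leftarrow\emptyset$ and $R\leftarrow$ the empty string.
\WHILE{some $v$ is expensive for $Z$}
\STATE compute the lists $L_i$ and the numbers $a_i$ for this $v$ and $Z$.
\STATE append to $R$ the record $v\,1^{a_1}0\,1^{a_2}0\cdots1^{a_n}0$.
\STATE for every $i$, add the first $ga_i$ positions of $L_i$ to $Z$.
\ENDWHILE
\end{algorithmic}
\caption{Building the redundancy}
\label{alg:pre}
\end{algorithm}

\begin{claim}
\label{clm:size}
Algorithm~\ref{alg:pre} terminates with $|R|\le3n^2/g$. The final set $Z$ contains
only zeros of $M$ and can be recovered from $R$ alone.
\end{claim}
\begin{proof}
An iteration writes $2n+a\le3a$ bits and adds $ga>0$ new positions to $Z$, all of
them zeros since $ga_i\le z_i$. Hence $|R|\le3|Z|/g\le3n^2/g$. The records are
self-delimiting and the lists $L_i$ depend only on $v$ and the current $Z$, so the
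updates to $Z$ can be replayed without access to $M$. An expensive vector is
nonzero, so padding $R$ with zeros to a fixed length creates no ambiguity.
\end{proof}

\paragraph{Answering Queries.}
Given $v$, recover the final set $Z$ and scan every row. This computes $Mv$. Since
$v$ is not expensive for $Z$, the number of entries probed is at most
\[
\sum_i(z_i+1)\le\sum_i g(a_i+1)=g(a+n)<2gn .
\]

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
If $r<n$, read all of $M$. If $n\le r\le n^2$, take
$g=\lceil3n^2/r\rceil\le4n^2/r$. For the second statement take
$g=\lceil\sqrt{n/w}\,\rceil$. Then $R$ has at most $3n^{3/2}\sqrt w$ bits, and
reading all of it and scanning the rows costs $O(n+n^{3/2}/\sqrt w)$ cell probes.
\end{proof}

\section{Lower Bound for Boolean Matrix-Vector Queries}
\label{sec:LB}
This section proves Theorem~\ref{thm:LB}. We may assume that each output bit is
wrong with probability at most $1/32$. Indeed, taking coordinatewise majorities
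over a constant number of independent runs achieves this, leaves $r$ unchanged,
and multiplies $t$ by a constant. (For error $1/n$ and $n\ge32$, no repetition is
needed.) Set
\begin{equation}
\label{eq:params}
k=\left\lceil\frac{2\max\{r,n\}}{n}\right\rceil,\qquad
b=\left\lfloor\frac nk\right\rfloor,\qquad N=nk .
\end{equation}
Then $2\le k\le n$ and $r\le N/2$, and $nb\ge n^2/(2k)\ge n^3/(6\max\{r,n\})$. It
therefore suffices to show that $t>nb/32$.

\paragraph{The Input Distribution.}
Fix disjoint sets $J_1,\ldots,J_k$ of $b$ columns each, and call the $N$ sets
$\{i\}\times J_\ell$ \emph{blocks}. For every block $\beta$, choose a bit
$X_\beta$ and a position $P_\beta\in\beta$, all uniformly and independently. Let
$M$ have the entry $X_\beta$ at position $P_\beta$ for every $\beta$, and zeros
elsewhere.

Run the query algorithm on the indicator vectors of $J_1,\ldots,J_k$, and let
$\rho$ denote the coins of these $k$ runs. For $\beta=\{i\}\times J_\ell$, the
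correct value of the $i$-th bit of the $\ell$-th answer is $X_\beta$. Let
$Y_\beta$ be the bit actually returned.

\paragraph{The Encoding.}
We describe $X$ by $R=R(M)$ and two strings $E,S\in\{0,1\}^N$. The string
$E=X\oplus Y$ marks the errors, so it has at most $N/32$ ones in expectation. The
string $S$ marks the planted zeros that are probed:
\[
S_\beta=1\iff X_\beta=0\text{ and one of the $k$ runs probes }P_\beta .
\]

\begin{claim}
\label{clm:few}
The expected number of ones in $S$ is at most $kt/b$.
\end{claim}
\begin{proof}
Condition on $M$ and $\rho$. This fixes $X$, $R$ and the set $Q$ of probed
positions, with $|Q|\le kt$. If $X_\beta=0$, then $M$ does not depend on
$P_\beta$, so $P_\beta$ is still uniform in $\beta$. Thus every block has
$\Pr[S_\beta=1\mid M,\rho]\le|Q\cap\beta|/b$. Now sum over the blocks, which are
disjoint.
\end{proof}

\begin{claim}
\label{clm:decode}
The tuple $(P,\rho,R,S,E)$ determines $X$.
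\end{claim}
\begin{proof}
Let $M'$ be the matrix whose ones are exactly the positions $P_\beta$ with
$S_\beta=0$. It differs from $M$ only at the planted zeros that are never probed.
So the $k$ runs, with redundancy $R$ and coins $\rho$, proceed identically when
their probes are answered from $M'$. This yields $Y$, and $X=Y\oplus E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Suppose that $t\le nb/32$. Then $kt/b\le N/32$, so by Claim~\ref{clm:few},
Proposition~\ref{prop:sparse} applies to $S$ as well as to $E$. Since $X$ is
uniform and independent of $(P,\rho)$, Claim~\ref{clm:decode} gives
\[
N=H(X\mid P,\rho)\le H(R)+H(S)+H(E)<0.5N+0.21N+0.21N ,
\]
a contradiction.
\end{proof}

\section{Lower Bound for Vector-Matrix-Vector Queries over
\texorpdfstring{$\F_2$}{F2}}
\label{sec:F2}
This section proves Theorem~\ref{thm:F2}. Take $k$, $b$ and $N$ as
in~\eqref{eq:params}, and suppose for a contradiction that $t\le nb/32$.

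\paragraph{A Batch of Queries.}
Consider the $2^{bN}$ matrices $M$ formed by stacking $b$ \emph{strips}
$M_1,\ldots,M_b\in\F_2^{k\times n}$ and filling any remaining rows with zeros. Put
$\sigma(M)=M_1+\cdots+M_b$. For $\ell\in[k]$, let $u^{(\ell)}\in\F_2^n$ select the
$\ell$-th row of every strip. If $V\in\F_2^{k\times n}$ has rows
$v^{(1)},\ldots,v^{(k)}$, then
\[
\langle\sigma(M),V\rangle=\sum_{\ell=1}^k (u^{(\ell)})^\intercal Mv^{(\ell)},
\]
where the left side is the entrywise inner product over $\F_2$. So a batch of $k$
queries, depending only on $V$, computes this inner product. The batch probes at
most $kt/b\le N/32$ positions in some strip.

\paragraph{Labeling the Orthogonal Pairs.}
At least $2^{bN}\cdot2^{N-1}$ pairs $(M,V)$ satisfy
$\langle\sigma(M),V\rangle=0$. For each such pair, let $i$ be the first strip in
which the batch probes at most $N/32$ positions. The \emph{label} of the pair
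consists of $R(M)$, the index $i$, the contents of all the other strips, and the
probed positions of strip $i$ with their values. By Proposition~\ref{prop:sparse},
the number of labels is at most
\[
2^r\cdot b\cdot2^{(b-1)N}\cdot2^{0.21N}\cdot2^{N/32}<b\cdot2^{bN-N/4}.
\]

\begin{claim}
\label{clm:rect}
At most $2^N$ pairs have any given label.
\end{claim}
\begin{proof}
Let $\mathcal A$ be the set of values $\sigma(M)$, and $\mathcal B$ the set of
values $V$, over the pairs with this label. The label and $\sigma(M)$ determine
$M$, so there are at most $|\mathcal A||\mathcal B|$ such pairs. Let $(M,V)$ and
$(M',V')$ be two of them. Then $R(M')=R(M)$, and $M'$ agrees with $M$ on every
position that the batch for $V$ probes in $M$. That batch therefore returns the
same answers on both matrices, and $\langle\sigma(M'),V\rangle=0$. Hence
$\mathcal A$ and $\mathcal B$ span orthogonal subspaces of $\F_2^N$. Their
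dimensions sum to at most $N$, so $|\mathcal A||\mathcal B|\le2^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F2}]
Counting the pairs by label gives $2^{bN+N-1}<2^N\cdot b\cdot2^{bN-N/4}$, that is,
$2^{N/4}<2b$. Since $N\ge2n$ and $2b\le n$, we get $2^{n/2}<n$, which is false for
$n\ge4$. Hence $t>nb/32\ge n^3/(192\max\{r,n\})$.
\end{proof}

\end{document}
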